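# The Redundancy Threshold of Iterative Bayesian Learning for Crowdsourced Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourced regression, each task receives real-valued answers from $\ell$ workers whose noise variances are unknown. Ok et al. (2017) showed that their Bayesian iterative algorithm (BI), a form of loopy belief propagation, approaches the error of an oracle that knows the variances. Their analysis needs a sparse random assignment and workers drawn from the algorithm's prior. We determine, to within one answer per task, when these assumptions can be dropped. Let $\kappa$ bound the ratio of the possible variances. If $\ell\ge(\sqrt2-1)\kappa+3$, BI approaches the oracle on every regular assignment and for every crowd. If $3\le\ell<(\sqrt2-1)\kappa+2$, it can oscillate forever at a constant distance from the oracle, even with the correct prior and arbitrarily many tasks per worker. With two variance levels, three answers per task always suffice. With three levels, BI can lose an arbitrarily large factor.

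## 1 Introduction

A requester who buys numerical answers from a crowd would like to weight each answer by its author's precision. Precisions must be learned by comparing workers with one another, so a mistake about one worker affects the assessment of her co-workers. An iterative algorithm may correct such mistakes or keep passing them around.

Ok et al. (2017) proposed BI for this problem. With $n$ tasks, $r$ tasks per worker and $k$ iterations, they bound its excess error over the oracle by a quantity of the form $C(e^{-cr}+2^{-k})^{1/4}$. The bound assumes a random regular assignment, $r,k\le\log\log n$, and variances drawn from the prior that BI uses. BI then computes an exact posterior on a tree, on which the proof depends.

The authors also recommend BI for general assignments. They apply it, with an estimated prior, to a dataset in which 165 workers share 1,002 tasks. We ask how far the guarantee extends to assignments with many short cycles and to crowds that do not follow the prior.

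**Contribution.** We show that the answer is governed by the redundancy $\ell$ and the variance ratio $\kappa$. Below $\ell=(\sqrt2-1)\kappa+2$, we construct examples on which BI is inconsistent although the Bayes estimator is consistent (Theorem 1). One more answer per task excludes every such example (Theorem 2). When $\kappa\ge10\ell$ and the prior on the tasks is weak, every regular assignment fails on some crowd (Theorem 3). It follows that the exponential bound above cannot extend past $r=O(\sqrt n)$ on any regular assignment.

**Related work.** The closest work is Ok et al. (2017) and its counterpart for classification (Ok et al., 2016). Schmidt and Zdeborová (2018) found regimes of crowdsourced classification in which message passing is suboptimal. Those occur at limited signal strength, whereas our examples persist as $r\to\infty$. Raykar et al. (2010) and Cai et al. (2020) proposed other iterative methods for regression. Kagrecha et al. (2024) proved consistency of a different method when all workers answer all tasks.

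Guarantees for loopy belief propagation on general graphs typically need weak interactions (Ihler et al., 2005; Mooij and Kappen, 2007), jointly Gaussian variables (Weiss and Freeman, 2001), or ferromagnetism (Koehler, 2019). The posterior on variances has none of these properties. Oscillation of belief propagation was observed by Murphy et al. (1999), and period two is classical for parallel threshold dynamics (Goles and Olivos, 1980). Our proofs borrow the message metric of Ihler et al. (2005), the resampling idea of the cavity method, and the extremal argument that produces subgraphs of large minimum degree.

## 2 Problem Formulation

### 2.1 Crowdsourced Regression Model

An assignment is an $(\ell,r)$-regular bipartite graph $G$ between $n$ tasks and a set $W$ of workers. Task $i$ has a set $M_i$ of $\ell\ge3$ workers, and worker $u$ has a set $N_u$ of $r$ tasks. The *support* $\mathcal S\subset[1,\kappa]$ is a finite set of at least two variances. A *crowd* is a vector $s\in\mathcal S^W$.

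Given $s$, the positions $\mu_i\sim N(0,\tau^2I_d)$ are independent. The answers are $A_{iu}=\mu_i+\sqrt{s_u}Z_{iu}$, with independent standard Gaussian vectors $Z_{iu}$. Centering the prior loses no generality. We allow $\tau=\infty$, as in the experiments of Ok et al. All our estimators are then translation equivariant, and we take $\mu_i=0$.

### 2.2 The Algorithm and Its Oracle Gap

Let $\phi_y$ be the density of $N(0,yI_d)$. For hypothesized variances $x\in[1,\kappa]^{M_i}$, which we call *labels*, put
$$
\mathcal C_i(x)=\int e^{-|z|^2/2\tau^2}\prod_{u\in M_i}\phi_{x_u}(A_{iu}-z)\,dz,\qquad
\bar\mu_i(x)=\frac{\sum_u A_{iu}/x_u}{\tau^{-2}+\sum_u1/x_u}.
$$
BI starts from uniform messages $m^0_{u\to i}$ on $\mathcal S$ and iterates
$$
m^t_{i\to u}(y)\propto\sum_{x\in\mathcal S^{M_i}:\,x_u=y}\mathcal C_i(x)\prod_{v\in M_i\setminus\{u\}}m^{t-1}_{v\to i}(x_v),\qquad
m^t_{u\to i}\propto\prod_{j\in N_u\setminus\{i\}}m^t_{j\to u}.
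$$
After $k$ iterations it forms the distribution $b_i^k(x)\propto\mathcal C_i(x)\prod_u m^k_{u\to i}(x_u)$ and returns $\hat\mu_i^k=\sum_x b_i^k(x)\bar\mu_i(x)$.

The oracle returns $\bar\mu_i(s)$. Its error is centered and independent of the answers, or of their within-task differences when $\tau=\infty$. The average mean squared error (MSE) of BI therefore exceeds that of the oracle by
$$
\Delta_k(G,s)=\frac1n\sum_i\|\hat\mu_i^k-\bar\mu_i(s)\|^2,\qquad\text{where }\|Y\|^2:=\mathbb E|Y|^2 .
$$

The oracle's error is always attainable in the limit. For distinct $u,v,w\in M_i$, the statistic $\langle A_{iu}-A_{iv},A_{iu}-A_{iw}\rangle/d$ has mean $s_u$ (Grubbs, 1948). Average it over $N_u$, round to $\mathcal S$, and substitute in $\bar\mu_i$. By Bernstein's inequality, this estimator has gap $O(e^{-cr})$ for every $G$ and $s$. Hence so does the Bayes estimator, on average over its prior.

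## 3 The Redundancy Threshold

Throughout, $\beta=\sqrt2-1$ and the dimension $d$ is arbitrary. Constants do not depend on $r$, $G$ or $s$.

### 3.1 Lower Bound

In a *team assignment*, the workers are split into groups of $\ell$, and each group answers its own $r$ tasks.

**Theorem 1.**

*(a) Let $3\le\ell<\beta\kappa+2$, and let $\tau$ be large enough that $\tau^{-2}<\beta-(\ell-2)/\kappa$. There are a support $\mathcal S\subset[1,\kappa]$ and constants $c,r_0>0$ such that, for every team assignment with $r\ge r_0$ and every $k\ge1$,*
$$\mathbb E_s\,\Delta_k(G,s)\ge c,\qquad s\text{ uniform on }\mathcal S^W.$$

*(b) Let $\tau=\infty$, $\ell\ge3$ and $R\ge2$. The same conclusion holds for some $\kappa$ and some support with three elements. Moreover, for some crowd on that support, the MSE of BI is at least $R$ times that of the oracle, for all $r\ge r_0$ and $k\ge1$.*

The crowd in (a) follows the prior of BI, so the failure is caused by the assignment.

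The constant $\beta$ comes from a team with two *experts* of variance near $1$ and $\ell-2$ *ordinary* workers of variance $\kappa$. Each expert is compared with a consensus in which the other has weight about $p=(1+(\ell-2)/\kappa)^{-1}$. An error $\varepsilon$ in one expert's label shifts the estimate of the other's variance by $-p^2\varepsilon$. If $p^2>1/2$, rounding to $\mathcal S$ restores the error to its full size. This happens exactly when $\ell<\beta\kappa+2$.

### 3.2 Matching Performance Guarantee

**Theorem 2.** *Let $\mathcal S\subset[1,\kappa]$ and $\tau\in(0,\infty]$. Suppose that (i) $\ell\ge\beta\kappa+3$, or (ii) $|\mathcal S|=2$ and $\ell\ge3$. Then for every fixed $k\ge|\mathcal S|^2-|\mathcal S|+1$,*
$$\lim_{r\to\infty}\ \sup_{G,s}\ \Delta_k(G,s)=0,$$
*where the supremum is over all $(\ell,r)$-regular assignments, of any size, and all crowds.*

For each $\kappa$, the two theorems leave at most one value of $\ell\ge3$ undecided. For the ratio $\kappa=2$ in the optimality theorem of Ok et al., four answers per task suffice with any number of levels. With two levels, three answers and three iterations suffice at any ratio. Theorem 1(b) shows that this fails with three levels.

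### 3.3 Lower Bound for Every Assignment

Avoiding teams raises the tolerable ratio $\kappa$ by at most a constant factor, in the following sense.

**Theorem 3.** *Let $\ell\ge3$ and $(\ell-1)/\kappa+\tau^{-2}\le1/10$. There are a support $\mathcal S\subset[1,\kappa]$, a distribution $\nu$ on two of its points, and constants $c,r_0>0$ such that the following hold for every $(\ell,r)$-regular $G$ with $r\ge r_0$.*

*(a) Some crowd $s$ has $\Delta_k(G,s)\ge c$ for all $k\ge1$ with $\min\{\log|W|,\ k\log r\}\le cr$.*

*(b) If the $s_u$ are i.i.d. from $\nu$, then $\mathbb E_s\Delta_k(G,s)\ge c$ for every $k\ge1$ such that at least half of the tasks have a tree as their neighborhood of radius $2k+1$.*

The tree condition in (b) holds with high probability for the random assignments of Ok et al., where $r,k\le\log\log n$. Thus even on those assignments, a large workload does not compensate for wrong prior weights.

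Part (a) also limits the guarantee under the correct, uniform prior. The offending crowd has probability $|\mathcal S|^{-|W|}$, and $|W|=\ell n/r$. So for large $n$, every regular assignment with $r\ge\sqrt n$ satisfies
$$\mathbb E_s\Delta_k(G,s)\ge c\,|\mathcal S|^{-\ell n/r}\qquad\text{for all }k\ge1 .$$
Taking $k=r$ rules out any bound of the form $C(e^{-c'r}+2^{-k})^{1/4}$ when $r/\sqrt n\to\infty$.

## 4 Proofs of Theorems

### 4.1 Best Responses

Write
$$\Lambda^t_{iu}(y,y')=\log\frac{m^t_{i\to u}(y)}{m^t_{i\to u}(y')},\qquad H_u^t=\sum_{i\in N_u}\Lambda^t_{iu}.$$
If the other workers on task $i$ send point masses at labels $x_v$, then $\Lambda^t_{iu}(y,y')$ equals
$$\lambda_{iu}(y,y';x):=\log\frac{\mathcal C_i(y,x)}{\mathcal C_i(y',x)},$$
where the first argument is the label of $u$. Let $\bar\lambda_{iu}(y,y';x)$ be its mean for deterministic $x$. Random labels are substituted only after this mean is taken.

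With sums over $v\in M_i\setminus\{u\}$, define
$$
h=\Big(\tau^{-2}+\sum_v\frac1{x_v}\Big)^{-1},\qquad p_v=\frac h{x_v},\qquad \delta=\sum_vp_v^2(s_v-x_v).
$$
Appendix A shows that $\bar\lambda_{iu}(y,y';x)=\frac d2(L(y')-L(y))$, where
$$
L(y)=\log(y+h)+\frac{s_u+\delta+h}{y+h},\qquad L'(y)=\frac{y-s_u-\delta}{(y+h)^2}.\tag{1}
$$
So the co-workers' errors move the preferred variance from $s_u$ to $s_u+\delta$.

Let $\psi(z)=\int_0^1\log(1+tz)\,dt$. Appendix A also shows that $L(y)\le L(s_u)$ implies
$$
s_u-y<-2\delta\quad\text{if }y<s_u,\qquad\quad
\delta\ge(s_u+h)\,\psi\Big(\frac{y-s_u}{s_u+h}\Big)\quad\text{if }y>s_u.\tag{2}
$$

Suppose that all variances and labels lie in $\{a,a'\}$, with $a<a'$. A co-worker labeled $a'$ has $p_v\le1/(\ell-1)\le1/2$, and $\sum_vp_v\le1$. Hence $-\delta\le(a'-a)/2$, and (2) gives
$$s_u=a'\ \Longrightarrow\ L(a')<L(a).\tag{3}$$

### 4.2 Proof of Theorem 1

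Let $\bar{\mathcal S}\subset[1,\kappa]$ be a finite set containing $\kappa$, and let $s\in\bar{\mathcal S}^W$. An *orbit with margin $c_1$* is a sequence $x^0\equiv\kappa,x^1,x^2,\ldots$ in $\bar{\mathcal S}^W$, with $x^{t+2}=x^t$ for $t\ge1$, such that
$$
\frac1r\sum_{i\in N_u}\bar\lambda_{iu}(x_u^t,y;x^{t-1})\ge c_1\qquad\text{for all }u,\ t\ge1,\ y\in\bar{\mathcal S}\setminus\{x_u^t\}.\tag{4}
$$
The first lemma says that BI follows an orbit. To make the uniform initial messages imitate $x^0$, we add many levels just below $\kappa$. All lemmas are proved in Appendix B.

**Lemma 1.** *Fix $\bar{\mathcal S}$, $c_1>0$ and a sufficiently small $\eta>0$. Form $\mathcal S$ by adding $\lceil1/\eta\rceil$ points of $(\kappa-\eta,\kappa)$ to $\bar{\mathcal S}$.*

*(a) There is $c>0$ such that every orbit with margin $c_1$ satisfies*
$$\|\hat\mu_i^k-\bar\mu_i(x^k)\|\le C\eta+o(1)\qquad(r\to\infty),\tag{5}$$
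*uniformly in $G,s,i$ and in $k\ge1$ with $\min\{\log|W|,k\log r\}\le cr$. Here $C$ does not depend on $\eta$.*

*(b) The same holds with $\mathcal S=\bar{\mathcal S}$ and $\eta=0$ if, for $t=1$, condition (4) is imposed on $\mathbb E\Lambda^1_{iu}(x_u^1,y)$ instead.*

*(c) Suppose that the $s_u$ are i.i.d., that $x_u^t$ is a function of $t$ and $s_u$, and that (4) holds in conditional expectation given $s_u$. Then (5), with the norm also averaging over $s$, holds uniformly over all $i,k$ for which the neighborhood of $i$ of radius $2k+1$ is a tree.*

Take $\bar{\mathcal S}=\{1,1+\varepsilon,1+2\varepsilon,\kappa\}$. Give each expert variance $1+\varepsilon$ and each ordinary worker variance $\kappa$. For $t\ge1$, set
$$
x_u^t=1+\varepsilon+(-1)^t\varepsilon\ \text{ for experts},\qquad x_u^t=\kappa\ \text{ for ordinary workers}.\tag{6}
$$
The summand in (4) depends on $i$ only through the number $j=j_{iu}$ of experts in $M_i\setminus\{u\}$. Define
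$$T_j=j+\frac{\ell-1-j}\kappa+\tau^{-2},\qquad g(j)=\frac{2j-T_j^2}{(1+T_j)^2}.$$

**Lemma 2.** *Let $\kappa>1$. For every $c_0>0$ there are $\varepsilon,c_1>0$ with the following property. Let $j$ have any distribution on $\{0,\ldots,\ell-1\}$, subject to $\mathbb Eg(j)\ge c_0$ if $u$ is an expert. Then, for the labels (6), the mean over $j$ of $\bar\lambda_{iu}(x_u^t,y;x^{t-1})$ is at least $c_1$ for all $t\ge1$ and $y\in\bar{\mathcal S}\setminus\{x_u^t\}$.*

On a task with exactly two experts, both labeled $y$, each has coefficient $1/(2+(T_1-1)y)$ in $\bar\mu_i$. Since $T_1>1$, this is strictly decreasing in $y$. Such a task therefore has
$$\|\bar\mu_i(x^k)-\bar\mu_i(s)\|\ge\gamma\qquad\text{for all }k\ge1,\tag{7}$$
where $\gamma>0$ does not depend on $\eta$.

The hypothesis of part (a) says that $T_1<\sqrt2$, that is, $g(1)>0$. BI runs separately on each team, so consider one team with two experts and $\ell-2$ ordinary workers. Lemma 2 with $c_0=g(1)$ shows that (6) is an orbit. Apply Lemma 1(a) with $|W|=\ell$ and $C\eta\le\gamma/4$. By (5) and (7), each task of the team has gap at least $\gamma^2/4$, for all $k$ and all large $r$. Under the uniform prior, each team has this composition with probability at least $|\mathcal S|^{-\ell}$. This proves (a).

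For part (b), we analyze the first iteration directly.

**Lemma 3.** *Let $\tau=\infty$ and $\mathcal S=\{1,a,\kappa\}$, and consider one team with $s=(1,a,\kappa,\ldots,\kappa)$. For $t\ge1$, let $x^t=(a,a,\kappa,\ldots,\kappa)$ if $t$ is odd and $x^t=(1,1,\kappa,\ldots,\kappa)$ if $t$ is even. If $a$ is large, and $\kappa$ is large given $a$, the hypothesis of Lemma 1(b) holds with some $c_1>0$.*

As $\kappa\to\infty$, the MSE of $\bar\mu_i(x^k)$ tends to $d(1+a)/4$ for either parity of $k$. The oracle's MSE is less than $d$. Choose a large $a>4R$, then $\kappa$, then $r_0$. Lemma 1(b) gives the factor $R$ when every team has this composition. The bound under the uniform prior follows as in (a). ∎

### 4.3 Proof of Theorem 2

We first show that best responses strictly reduce the largest error, provided that overestimates are measured on a suitable scale.

**Lemma 4.** *Under either hypothesis of Theorem 2, there is a function $e:\mathcal S^2\to[0,\infty)$, vanishing exactly on the diagonal, such that for all variances and labels in $\mathcal S$,*
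$$y\ne s_u,\quad L(y)\le L(s_u)\quad\Longrightarrow\quad e(y,s_u)<\max_{v\in M_i\setminus\{u\}}e(x_v,s_v).$$

Two obstacles separate BI from best responses. Near a tie, messages are not point masses. On a graph with cycles, the messages entering a task also depend on that task's answers. The next lemma removes both obstacles.

Let $X_u^t$ be the smallest maximizer of $\prod_{i\in N_u}m^t_{i\to u}$, and let $\Gamma_u^t=\min_{y\ne X_u^t}H_u^t(X_u^t,y)$ be its lead.

**Lemma 5.** *Fix any support and any $t\ge1$, and let $\alpha=10^{-t}$. Uniformly in $G,s,u$, as $r\to\infty$:*

*(a) $\mathbb P(\Gamma_u^t\le r^\alpha)\le r^{-\alpha}$ for all large $r$;*

*(b) $\mathbb E\big|H_u^{t+1}(y,y')-\sum_{i\in N_u}\bar\lambda_{iu}(y,y';X^t)\big|=o(r)$ for all $y,y'\in\mathcal S$.*

List the values of $e$ as $e_1>\cdots>e_K=0$, where $K\le|\mathcal S|^2-|\mathcal S|+1$, and put $e_t=0$ for $t>K$. We show by induction that
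$$q_t:=\sup_{G,s,u}\mathbb P\big(e(X_u^t,s_u)>e_t\big)\to0\qquad(r\to\infty).$$
We have $q_1=0$. Suppose that $q_t\to0$, and take $y$ with $e(y,s_u)>e_{t+1}$. Then $y\ne s_u$ and $e(y,s_u)\ge e_t$.

If every other worker $v$ on task $i$ has $e(X_v^t,s_v)\le e_t$, Lemma 4 gives $\bar\lambda_{iu}(s_u,y;X^t)>0$. There are finitely many patterns of variances and labels, so this quantity is at least a positive constant. The remaining tasks form an expected fraction at most $\ell q_t$ of $N_u$, and $\bar\lambda$ is bounded. By Lemma 5(b), $H_u^{t+1}(s_u,y)>0$ with probability tending to one, and then $X_u^{t+1}\ne y$. Thus $q_{t+1}\to0$.

Fix $k\ge K$. With probability tending to one, every $u\in M_i$ has $X_u^k=s_u$ and, by Lemma 5(a), a lead tending to infinity. Fact (U2) of Appendix A then gives $b_i^k(s)\to1$ in probability. By (8) there,
$$|\hat\mu_i^k-\bar\mu_i(s)|\le Q_i\,(1-b_i^k(s)),$$
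where $Q_i$ has a bounded fourth moment. Cauchy–Schwarz completes the proof. ∎

### 4.4 Proof of Theorem 3

The hypothesis gives $j\le T_j\le j+1/10$, and $g(j)$ is decreasing in $T_j$. Hence $g(1)\le1/4$, and $g(j)\le0$ for $j\ne1$. In the other direction, $g(0)\ge-1/100$, $g(1)\ge1/6$, $g(2)\ge-1/20$, and $g(j)\ge-1$ always. These bounds imply
$$g(j)\ge-\frac1{100}+\frac j6-\frac12\binom j2 .$$
Put $c_0=1/200$ and $q=1/(3(\ell-1))$, and take $\varepsilon,c_1$ from Lemma 2.

For (a), define for $U\subset W$
$$\Phi(U)=\sum_i\ \sum_{j=0}^{|M_i\cap U|-1}\big(g(j)-c_0\big).$$
Let $U$ contain each worker independently with probability $q$. Then $J=|M_i\cap U|$ satisfies $\mathbb E\binom J2=\ell q/6$ and $\mathbb E\binom J3\le\ell q/54$, so
$$\mathbb E\Phi(U)\ge n\ell q\Big(-\frac1{100}-\frac1{200}+\frac1{36}-\frac1{108}\Big)>\frac n{1000}.$$

Now let the experts be a set $U$ that maximizes $\Phi$. Removing an expert $u$ cannot increase $\Phi$, so $\frac1r\sum_{i\in N_u}g(j_{iu})\ge c_0$. By Lemma 2, (6) is an orbit.

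Since $\Phi(U)\le r|U|/4$, we have $r|U|\ge n/250$. The upper bounds on $g$ show that each expert has at least $4c_0r$ tasks with $j_{iu}=1$. Hence at least $n/25000$ tasks have exactly two experts. For small $\eta$, (5) and (7) give a constant gap on each of them.

For (b), let $\nu$ give mass $q$ to $1+\varepsilon$ and mass $1-q$ to $\kappa$. Given $s_u$, the count $j_{iu}$ is binomial with mean $1/3$, so
$$\mathbb Eg(j_{iu})\ge-\frac1{100}+\frac1{18}-\frac1{36}>c_0 .$$
Lemmas 2 and 1(c) give (5) for at least half of the tasks. Each task has exactly two experts with a fixed positive probability. So (7) holds with a smaller $\gamma$ when the norm also averages over $s$. Taking $\eta$ small enough for both parts completes the proof. ∎

## 5 Conclusion

To be consistent for all supports, crowds and regular assignments, BI needs $(\sqrt2-1)\kappa+O(1)$ answers per task, although three are statistically sufficient. Above this threshold, it needs neither a tree-like assignment nor a correct prior on the workers.

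Our lower bounds concern worst-case supports, and the one used near the threshold has many levels. Theorem 2 fixes the number of iterations and gives no exponential rate. Strengthening it in these respects, and deciding the remaining value of $\ell$, are left open.

## A Model Derivations

### A.1 Derivation of (1) and (2)

Gaussian integration shows that $\mathcal C_i(y,x)$ is $\phi_{y+h}(Y)$ times a factor free of $y$, where $Y=A_{iu}-\sum_vp_vA_{iv}$. Since $1-\sum_vp_v=h/\tau^2$, each coordinate of $Y$ has mean zero and variance $s_u+\sum_vp_v^2s_v+h^2/\tau^2$. Also
$$h=\sum_vp_v^2x_v+h^2/\tau^2,$$
so this variance equals $s_u+\delta+h$. This proves (1).

We have $1+\psi(z)=(1+z)\log(1+z)/z$. It follows from (1) that, for $y<y'$, the difference $L(y)-L(y')$ has the sign of
$$s_u+\delta-y-(y+h)\,\psi\Big(\frac{y'-y}{y+h}\Big).$$
Together with $\psi(z)<z/2$ for $z>0$, this proves (2).

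### A.2 Perturbation of Messages

Let $Q_i=C_0(1+\sum_{u\in M_i}|A_{iu}|^2)$. Differentiation on the compact set $[1,\kappa]^{M_i}$ gives a constant $C_0=C_0(\ell,d,\kappa,\tau)$ such that
$$
|\log\mathcal C_i(x)-\log\mathcal C_i(x')|+|\bar\mu_i(x)-\bar\mu_i(x')|\le Q_i\min\{1,\max_u|x_u-x'_u|\}.\tag{8}
$$
Given $s$, the $Q_i$ are independent and have uniformly exponential tails. Both $|\Lambda^t_{iu}|$ and $|\lambda_{iu}|$ are at most $Q_i$.

We compare messages by $\rho(m,m')=\max_{y,y'}\log\frac{m(y)m'(y')}{m(y')m'(y)}$. Two facts hold whatever the other incoming messages are.

**(U1)** Changing one incoming message by $\theta$ in $\rho$ changes $m_{i\to u}$ by at most $\theta$. Indeed, every term of the update is multiplied by a number in a common interval $[c,ce^\theta]$.

**(U2)** Suppose that an incoming message $m$ satisfies $m(\mathcal S\setminus X)\le\theta\,m(X)$. Restricting it to $X$ changes $m_{i\to u}$ in $\rho$, and $b_i$ in total variation, by at most $\theta e^{Q_i}$. Indeed, by (8) the deleted terms sum to at most $\theta e^{Q_i}$ times the retained ones.

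If $H_v^t(x,y)\ge D$ for some $x\in X$ and all $y\notin X$, then (U2) applies to $m^t_{v\to i}$ with $\theta=|\mathcal S|e^{Q_i-D}$.

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

(a) Put $\kappa$ and the added points in one class, and every other level in a class of its own. Let $\bar y\in\bar{\mathcal S}$ represent the class of $y$. Call $u$ *locked at time $t$* if $H_u^t(x_u^t,y)\ge c_1r/2$ whenever $\bar y\ne x_u^t$.

Suppose that $t=1$, or that all other workers on task $i$ are locked at time $t-1$. In either case, for large $r$, (U2) applies to each incoming message, with $X$ the class of $x_v^{t-1}$ and $\theta=\eta|\bar{\mathcal S}|e^{Q_i}$. Restricting these messages and then using (8) gives
$$
|\Lambda^t_{iu}(x_u^t,y)-\lambda_{iu}(x_u^t,\bar y;x^{t-1})|\le\zeta_i:=\min\{2Q_i,\ \eta(2Q_i+\ell|\bar{\mathcal S}|e^{2Q_i})\}.\tag{9}
$$
For small $\eta$, dominated convergence gives $\mathbb E\zeta_i\le c_1/4$.

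Let $\mathcal E_u$ be the event that
$$\sum_{i\in N_u}\big(\lambda_{iu}(x_u^t,y;x^{t-1})-\zeta_i\big)\ge c_1r/2\qquad\text{for all }t\ge1,\ y\in\bar{\mathcal S}\setminus\{x_u^t\}.$$
By periodicity, only $t=1,2,3$ matter. The summands are independent, so (4) and Bernstein's inequality give $\mathbb P(\mathcal E_u^c)\le e^{-3cr}$ for some $c>0$ and large $r$.

By induction using (9), all of $M_i$ is locked at time $k$ if $\mathcal E_v$ holds for every worker $v$ within distance $2k-1$ of $i$. There are at most $\min\{|W|,r^{2k}\}\le e^{2cr}$ such workers. So with probability at least $1-e^{-cr}$, (U2) and (8) give
$$|\hat\mu_i^k-\bar\mu_i(x^k)|\le Q_i\big(\eta+\min\{1,\ell|\mathcal S|e^{2Q_i-c_1r/2}\}\big).$$
The left side never exceeds $Q_i$, and (5) follows.

(b) For $t=1$, apply Bernstein's inequality directly to the independent variables $\Lambda^1_{iu}$. For $t\ge2$, repeat the argument with $\zeta_i=\min\{2Q_i,\ell|\mathcal S|e^{2Q_i-c_1r/2}\}$, whose mean tends to zero.

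(c) We may compute on the infinite regular tree. Call the message $m^t_{u\to i}$ locked if its log ratio between $x_u^t$ and each $y$ with $\bar y\ne x_u^t$ is at least $c_1r/2$. Let $f_t$ be the largest conditional probability, given $s_u$, that it is not locked, and put $f_0=0$.

Given $s_u$, each such log ratio is a sum of $r-1$ i.i.d. terms $\Lambda^t_{ju}$, each bounded by its $Q_j$. Inequality (9) holds when the incoming messages are locked. By Cauchy–Schwarz, each term therefore has mean at least $3c_1/4-O(\sqrt{f_{t-1}})$. For suitable $c>0$ and large $r$, Bernstein's inequality shows that $f_{t-1}\le e^{-cr}$ implies $f_t\le e^{-cr}$. The conclusion follows as in (a). ∎

### B.2 Proof of Lemma 2

Let $u$ be ordinary. At $\varepsilon=0$, (3) gives $L(\kappa)<L(1)$ for every $j$ and $t$. There are finitely many cases, so the claim follows by continuity.

Let $u$ be an expert and $t=1$. All labels equal $\kappa$, so $h$ and $p_v=p$ do not depend on $j$, and $\delta=-jp^2(\kappa-1-\varepsilon)$. Since $g(j)\le j$, we have $\mathbb Ej\ge c_0$. For small $\varepsilon$, (1) shows that $\mathbb EL'$ is bounded below by a positive constant on $[1,\kappa]$. So the label $1$ wins by a positive margin.

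Let $u$ be an expert and $t\ge2$, and put $\sigma=(-1)^t$. Then $h=1/T_j+O(\varepsilon)$ and $\delta=\sigma\varepsilon j/T_j^2+O(\varepsilon^2)$. Integrating $L'$ gives, for $z\in\{-1,0,1\}$,
$$L(s_u+\varepsilon z)-L(s_u)=\frac{\varepsilon^2}2\cdot\frac{z^2T_j^2-2z\sigma j}{(1+T_j)^2}+O(\varepsilon^3).$$
The main term is $-\varepsilon^2g(j)/2$ at $z=\sigma$ and is nonnegative at the other two values. Thus $x_u^t=s_u+\sigma\varepsilon$ beats both by at least $c_0\varepsilon^2/2-O(\varepsilon^3)$ in $\mathbb EL$. It also beats $\kappa$ by continuity, since $\delta=0$ and $L(1)<L(\kappa)$ at $\varepsilon=0$. ∎

### B.3 Proof of Lemma 3

Fix $a$ and let $\kappa\to\infty$. First take $t\ge2$. For $u\in\{1,2\}$, the other expert's weight tends to one. Hence $h\to x_u^{t-1}$ and $s_u+\delta\to1+a-x_u^{t-1}=x_u^t$. By (1), and because $L(\kappa)\ge\log\kappa$, the label $x_u^t$ wins strictly. For $u\ge3$, we have $h,|\delta|\le a$. So $L(1)$ and $L(a)$ are at least $(\kappa-a)/2a$, while $L(\kappa)=O(\log\kappa)$.

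For $t=1$, drop the task index and write $A_v=\sqrt{s_v}Z_v$. With $T=\sum_v1/x_v$,
$$\mathcal C(x)=(2\pi)^{-(\ell-1)d/2}\Big(T\prod_vx_v\Big)^{-d/2}\exp\Big(-\frac1{2T}\sum_{v<w}\frac{|A_v-A_w|^2}{x_vx_w}\Big).$$
Let $I=\{v:x_v\ne\kappa\}$. Almost surely, as $\kappa\to\infty$:

- If $|I|\le1$, then $\mathcal C(x)=\Theta(\kappa^{-(\ell-1)d/2})$.
- If $I=\{1,2\}$, then $\mathcal C(x)\sim\kappa^{-(\ell-2)d/2}\phi_{x_1+x_2}(A_1-A_2)\prod_{v\ge3}\phi_1(Z_v)$.
- Otherwise, $\mathcal C(x)=e^{-\Omega(\kappa)}$.

The first message to $u$ is proportional to $F_u(y)=\sum_{x:x_u=y}\mathcal C(x)$. So $\log F_u(y)/\log\kappa$ tends to $-(\ell-2)d/2$ if $x_u=y$ is compatible with $I=\{1,2\}$, and to $-(\ell-1)d/2$ otherwise.

This convergence is dominated. Indeed, $F_u$ is bounded above, and the term with all other labels equal to $\kappa$ is at least $c\kappa^{-(\ell-1)d/2}e^{-C\sum_v|Z_v|^2}$. Hence, in expected log ratio, ordinary workers prefer $\kappa$ to both $1$ and $a$, and experts prefer $a$ to $\kappa$.

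It remains to show that experts prefer $a$ to $1$. Since $\phi_a\ge a^{-d/2}\phi_1$, we have $F_u(a)/F_u(1)\ge a^{-d/2}$. Fatou's lemma gives
$$
\liminf_{\kappa\to\infty}\mathbb E\log\frac{F_u(a)}{F_u(1)}\ge\int\phi_{a+1}\log\frac{\phi_{a+1}+\phi_{2a}}{\phi_{a+1}+\phi_2}\ge\log(1+2^{-d/2})-\int\sqrt{\phi_2\phi_{a+1}}.
$$
The last step uses $\phi_{2a}\ge2^{-d/2}\phi_{a+1}$ and $\log(1+z)\le\sqrt z$. The final integral tends to zero as $a\to\infty$. ∎

### B.4 Proof of Lemma 4

If $\mathcal S=\{a,a'\}$ with $a<a'$, set $e(a,a')=2$ and $e(a',a)=1$. By (3), the premise forces $y=a'$ and $s_u=a$. Then $\delta>0$ by (2), so some co-worker has error $2$.

Now let $\ell\ge\beta\kappa+3$, and define
$$e(y,s)=\begin{cases}s-y,&y\le s,\\ 3\psi\big(2(y-s)/3\big),&y>s.\end{cases}$$

*A bound on the weights.* For the $\ell-1$ co-workers, let $w_v=1/x_v$ and $\Sigma=\sum_vw_v$, so that $p_v\le w_v/\Sigma$. For $t\in[1,\kappa]$, let $P_t=\sum_vw_v\min\{w_v,1/t\}$. We claim that
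$$\frac{P_t}{\Sigma^2}\le\frac1{2+\beta t}\qquad\text{or}\qquad\frac{P_t}{\Sigma^2}<\frac1{1+t}.\tag{10}$$
Let $a=1/\kappa$ and $c=\min\{\max_vw_v,1/t\}$, so $a\le c\le1/t$ and $P_t=\sum_vw_v\min\{w_v,c\}$. For every $w\ge a$ we have $w\min\{w,c\}\le(a+c)w-ac$. Summing, and using $(\ell-1)a\ge2a+\beta$, gives
$$P_t\le c(\Sigma-\beta)+a(\Sigma-2c).$$

If $\Sigma\ge2c$, replace $a$ by $c$ to get $P_t\le c(2\Sigma-\beta-2c)\le c\Sigma^2/(\beta+2c)$. This gives the first alternative.

If $\Sigma<2c$, then $P_t\le cz$ with $z=\Sigma-\beta$. Here $z>c$, because $\Sigma\ge c+(\ell-2)a$. The relation $\beta^2=1-2\beta$ gives
$$\Sigma^2=z(1+z)+\beta^2(1-z)=2z+(z-1)(z-\beta^2).$$
Using the first expression for $z\le1$ and the second for $z>1$, we get $\Sigma^2>(1+c)z$. This gives the second alternative and proves (10).

Taking $t=1$ shows that $\pi:=\sum_vp_v^2<1/2$.

*Overestimates.* Suppose that $y>s_u$, and let $E=\max_v(s_v-x_v)$. We have $\delta\le\pi E$ and, by Appendix A.1, $s_u+h\ge1+\pi$. As $\psi$ is concave and $\psi(0)=0$, the function $z\mapsto z\psi((y-s_u)/z)$ is nondecreasing. So (2) gives
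$$E\ge\frac{1+\pi}\pi\,\psi\Big(\frac{y-s_u}{1+\pi}\Big)>3\psi\Big(\frac{2(y-s_u)}3\Big)=e(y,s_u),$$
as required.

*Underestimates.* Suppose that $y<s_u$. By (2), $\delta<0$, so $D=\max_v(x_v-s_v)$ is positive. With $t=1+D$,
$$x_v-s_v\le\min\{D,x_v-1\}\le D\min\{1,x_v/t\}.$$
Thus $-\delta\le DP_t/\Sigma^2$. By (10) and $\beta>2/5$,
$$-\delta\le\max\Big\{\frac D{2+D},\ \frac{5D}{12+2D}\Big\}.\tag{11}$$

We check that the right side is at most $f(D)=\frac32\psi(2D/3)$. The bound $\log(1+z)\ge2z/(2+z)$ and Jensen's inequality give
$$\psi(z)\ge z\int_0^1\frac{2t\,dt}{2+tz}\ge\frac z{2+2z/3}.$$
Hence $f(D)\ge D/(2+4D/9)$. This dominates the first term of (11) for all $D$, and the second for $D\le9$.

For $9\le D\le18$, the second term is at most $15/8$, while $f(D)\ge f(9)=\frac74\log7-\frac32>1.9$. For $D\ge18$, it is less than $5/2$, while $f(D)\ge f(18)=\frac{13}8\log13-\frac32>2.6$.

Therefore $e(y,s_u)<-2\delta\le2f(D)\le\max_ve(x_v,s_v)$. ∎

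### B.5 Proof of Lemma 5

We use a consequence of the Berry–Esseen theorem. Consider $N$ independent variables whose laws belong to a fixed finite family of nondegenerate laws with finite third moments. Their sum lies in a given interval of length $D\ge1$ with probability $O(D/\sqrt N)$.

For $y\ne y'$, the variables $\Lambda^1_{iu}(y,y')$, $i\in N_u$, are of this kind. To see nondegeneracy, fix the other answers. As a function of $A_{iu}$, the variable is the log ratio of two continuous probability densities with different variances, so it is not constant. Thus
$$\mathbb P\big(|H_u^1(y,y')|\le r^{1/10}\big)=O(r^{-2/5}),$$
which gives (a) for $t=1$. Assuming (a) at times $1,\ldots,t$, we prove (a) at time $t+1$ and (b) at time $t$.

*Resampling.* Fix $B\subset N_u$ with $|B|\le r^{\alpha/2}$, and let $U=\bigcup_{i\in B}M_i$. Run BI a second time, with all data on the tasks in $B$ replaced by independent copies. Mark this run with tildes. It is independent of the original data on $B$.

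Let $\mathcal E$ be the event that, in both runs, every $v\in U$ has $\Gamma_v^{t'}>r^\alpha$ for all $t'\le t$, and $Q_j\le r^{\alpha/4}$ for all $j\in N_v$. The induction hypothesis and a union bound give $\mathbb P(\mathcal E^c)=O(r^{-\alpha/2})$.

Work on $\mathcal E$, and let
$$\theta_{t'}=\max_{j\notin B,\ v\in M_j}\rho\big(m^{t'}_{j\to v},\tilde m^{t'}_{j\to v}\big),$$
so $\theta_1=0$. Suppose that $t'\le t$ and $r\theta_{t'}\le1$. For $v\in U$,
$$|H_v^{t'}-\tilde H_v^{t'}|\le1+2r^{3\alpha/4}<r^\alpha,$$
and hence $X_v^{t'}=\tilde X_v^{t'}$.

At a task $j\notin B$, use (U2) to replace the messages from $U$ by point masses. These are the same in both runs. A worker outside $U$ has no task in $B$, so her two messages differ by at most $r\theta_{t'}$. By (U1),
$$\theta_{t'+1}\le\ell r\theta_{t'}+2\ell|\mathcal S|e^{2r^{\alpha/4}-r^\alpha}.$$
Since $t$ is fixed, $r\theta_{t'}\le1$ persists through $t'=t+1$ for large $r$. So on $\mathcal E$ we have $X^t=\tilde X^t$ on $U$. Applying (U2) to the tasks in $B$ also gives
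$$
\Big|H_u^{t+1}(y,y')-\sum_{i\in B}\lambda_{iu}(y,y';\tilde X^t)-\sum_{j\in N_u\setminus B}\tilde\Lambda^{t+1}_{ju}(y,y')\Big|\le2,\tag{12}
$$
where $\lambda_{iu}$ is evaluated on the original answers.

*Part (a).* Take $|B|=\lfloor r^{\alpha/2}\rfloor$ and $y\ne y'$, and condition on the second run. The second sum in (12) is then fixed. The terms of the first are independent and, by Appendix A.1, are nonconstant affine functions of chi-squared variables, with finitely many possible laws. Hence
$$\mathbb P\big(|H_u^{t+1}(y,y')|\le r^{\alpha/10}\big)=O(r^{\alpha/10-\alpha/4})+O(r^{-\alpha/2})=o(r^{-\alpha/10}).$$
A union bound over $y,y'$ gives (a) at time $t+1$.

*Part (b).* By (a) at time $t$, (U2) and domination by $2Q_i$,
$$\mathbb E\big|\Lambda^{t+1}_{iu}(y,y')-\lambda_{iu}(y,y';X^t)\big|=o(1).$$
Let $\xi_i=(\lambda_{iu}-\bar\lambda_{iu})(y,y';X^t)$. For distinct $i,j\in N_u$, resample $B=\{i,j\}$, and define $\xi_i',\xi_j'$ by putting $\tilde X^t$ in place of $X^t$. Given the second run, these two variables are independent and centered, so $\mathbb E\xi_i'\xi_j'=0$.

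On $\mathcal E$ they equal $\xi_i$ and $\xi_j$, and all four variables have bounded fourth moments. Thus $\mathbb E\xi_i\xi_j=o(1)$ uniformly. It follows that $\mathbb E\big(\sum_{i\in N_u}\xi_i\big)^2=o(r^2)$, which proves (b). ∎
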